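\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathrm{Cl}}
\DeclareMathOperator{\Clip}{Clip}

\title{A Short Proof of the Generalization Bound for\\ Multiple Operator Learning with MNO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In multiple operator learning, one network is fitted to a family of operators $\{G[\alpha]\}_{\alpha\in W}$ from noisy values $G[\alpha][u](x)$, many of which share the same $\alpha$. Weihs and Schaeffer bounded the expected test error of least squares over Multiple Neural Operator (MNO) networks in this setting. We give a one-page proof of their theorem. The idea is to shrink each element of a uniform cover toward the target, so that discretization never increases the size of an error function. Two elementary exponential moment bounds then suffice, with no symmetrization, variance computation, Bernstein inequality or self-normalized maximum. The hypotheses are unchanged, one term of the original bound disappears, and every remaining constant is the same or smaller. We also derive the resulting learning rate from a direct parameter count.
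\end{abstract}

\section{Introduction}

The solution of a parameterized PDE depends on a coefficient $\alpha$, on data $u$, and on the point $x$ at which it is evaluated. Multiple operator learning treats such a problem as the estimation of a single map
\[
G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W},
\]
where $W,U,V$ are sets of functions. The MNO architecture of Weihs, Sun, Zhang and Schaeffer \cite{WSZS} represents $G[\alpha][u](x)$ as a sum of products of three subnetworks, one for each variable.

A training set consists of $n_\alpha$ operators, $n_u$ inputs for each operator and $n_x$ noisy evaluations for each input. Its $n=n_\alpha n_un_x$ observations are therefore dependent. The main theorem of Weihs and Schaeffer \cite[Theorem 3.5]{WS} bounds the expected test error of the least squares MNO under this sampling scheme, with explicit constants. Our purpose is to give a much simpler proof of that theorem.

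\subsection{Contributions}

\begin{enumerate}
\item We prove an \textbf{oracle inequality for hierarchical samples} from first principles (Theorem~\ref{thm:oracle}). The argument is in Section~\ref{sec:mainproof} and uses only the one-line Lemma~\ref{lem:max}.
\item We deduce the \textbf{generalization bound of \cite{WS} at full strength}, with improved constants and without its square-root term (Theorem~\ref{thm:main}).
\item We recover the \textbf{learning rate in $n_\alpha$} (Corollary~\ref{cor:rate}) from a short entropy estimate. The proof of the oracle inequality does not use this estimate.
\end{enumerate}

No result proved in \cite{WS} is used. We import one result, the earlier approximation theorem of \cite{WSZS}, which \cite{WS} also imports without proof. It is a deterministic statement that specifies the architecture and provides one accurate network in the class.

\subsection{Informal Statement of the Main Results}

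\begin{theorem}[Generalization error, informal]
Let $G$ be a Lipschitz multiple operator map bounded by $\beta_V$, observed with sub-Gaussian noise of variance proxy $\sigma^2$. Let $\cN(\eta)$ be the uniform covering number of the clipped MNO class designed for accuracy $\eps$. For every $\eta>0$, least squares over this class satisfies
\[
\E[\textnormal{test error}]\le\frac{\eps^2}{2}+(8\sigma+2)\eta+\frac{12\sigma^2}{n_\alpha n_un_x}\log\cN(\eta)+\frac{32\beta_V^2}{3n_\alpha}\log\cN\Big(\frac{\eta}{4\beta_V}\Big).
\]
Suitable choices of $\eps$ and $\eta$ give the rate $\cO\big((\log\log n_\alpha/\log\log\log n_\alpha)^{-2/d_W}\big)$, where $d_W$ is the number of variables of the functions in $W$.
\end{theorem}

\subsection{Related Works and Literature Review}

\paragraph{Generalization in multiple operator learning}
The proof in \cite{WS} adapts the single-operator analysis of Liu, Zhang, Liao and Schaeffer \cite{LZLS}. It bounds the training error by a maximum of self-normalized noise sums and then solves a quadratic inequality. To pass to the test error, it uses a ghost sample, a cover of the squared errors, a variance computation over pairs of dependent observations, and a Bernstein-type series expansion. The sequel \cite{WS2} obtains faster rates by combining the same statistical framework with a better approximation theorem. Yang, Zhang, Zhu, Liao and Liu \cite{YZZLL} treat several inputs and Sobolev losses, again following the strategy of \cite{LZLS}.

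\paragraph{Oracle inequalities for least squares}
For independent observations, bounds of this form are classical, as is the device of comparing the test error with a multiple of the training error \cite{GKKW,SH}. A recent version \cite[Lemma 15]{NS} combines a sub-Gaussian maximal inequality with Bernstein's inequality on a cover. Repeated measurements are studied in \cite{YYZ,Li}. There the dependence enters through a random mean function, while here it enters through the shared covariate $\alpha$.

\paragraph{Origins of the ingredients}
Absorbing a noise term into a negative quadratic term is the offset method. The exponential moment bound in our Step~2 is that of the finite-class lemma of Liang, Rakhlin and Sridharan \cite{LRS}. Step~3 treats the lower tail of nonnegative variables through $e^{-y}\le1-y+y^2/2$, as in Maurer \cite{Maurer}. Lemma~\ref{lem:max} is standard \cite[Section 2.5]{BLM}. One-sided discretization is the idea behind bracketing \cite{VW}, and our shrinkage map is soft thresholding \cite{DJ}. What we add is the observation that soft thresholding a cover around $G$ reduces both stochastic terms directly to these finite-class bounds. We have not seen this reduction in earlier proofs.

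\medskip
Section~\ref{sec:background} recalls the architecture and the approximation theorem. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Multiple Operator Learning and the MNO Architecture}\label{sec:setting}

We keep the assumptions of \cite{WS}. For each $X\in\{W,U,V\}$, the set $X$ consists of $L_X$-Lipschitz functions on $\Omega_X=[-\gamma_X,\gamma_X]^{d_X}$ that are bounded by $\beta_X$. The function $G[\alpha][u]\in V$ is defined whenever $\|\alpha\|_\infty\le\beta_W$ and $\|u\|_\infty\le\beta_U$. For some $r_G,r_{\mathcal G}\ge1$ and all such arguments,
\begin{align*}
\|G[\alpha][u_1]-G[\alpha][u_2]\|_\infty&\le L_{\mathcal G}\|u_1-u_2\|_{L^{r_{\mathcal G}}(\Omega_U)},\\
\|G[\alpha_1][u]-G[\alpha_2][u]\|_\infty&\le L_G\|\alpha_1-\alpha_2\|_{L^{r_G}(\Omega_W)}.
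\end{align*}
Put $Z=W\times U\times\Omega_V$ and write $G(z)=G[\alpha][u](x)$ for $z=(\alpha,u,x)$. We give $W$ and $U$ the uniform metric, so that $G:Z\to[-\beta_V,\beta_V]$ is continuous.

\begin{definition}[ReLU networks]
The class $\cF_{\rm NN}(d,1,L,p,K,\kappa,R)$ contains the scalar feedforward ReLU networks with $d$ inputs, $L$ layers and width at most $p$ that have at most $K$ nonzero weights and biases, each in $[-\kappa,\kappa]$, and that are bounded by $R$ on their input domain.
\end{definition}

\begin{definition}[Clipped MNO class]\label{def:class}
Fix points $y_1,\dots,y_{m_W}\in\Omega_W$ and $c_1,\dots,c_{m_U}\in\Omega_U$, and set $\bm\alpha=(\alpha(y_j))_j$ and $\bm u=(u(c_j))_j$. Given ReLU classes $\cF_1,\cF_2,\cF_3$, integers $J_1,J_2,J_3$ and $I>0$, consider the sums
\begin{equation}\label{eq:sum}
\sum_{p=1}^{J_3}\sum_{k=1}^{J_2}\sum_{\ell=1}^{J_1}\theta_{pk\ell}\,l_p(\bm\alpha)\,b_k(\bm u)\,\tau_\ell(x),
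\qquad|\theta_{pk\ell}|\le I,\quad\tau_\ell\in\cF_1,\ b_k\in\cF_2,\ l_p\in\cF_3 .
\end{equation}
The clipped MNO class consists of their compositions with $\Clip_{\beta_V}$, where $\Clip_a$ is the nearest-point map from $\R$ onto $[-a,a]$.
\end{definition}

\subsection{Scaling Laws for Multiple Operator Learning}\label{sec:scaling}

The architecture in \cite[Theorem 3.5]{WS} is that of \cite[Theorem 3.16]{WSZS} at accuracy $\bar\eps=\eps/2$. We record it here, although its formulas enter our computations only in Corollary~\ref{cor:entropy}.

Let $C,C',C'',C_\delta,C_\zeta$ be positive constants. Choose the points $y_j$ so that the balls of radius $C_\zeta\bar\eps$ around them cover $\Omega_W$, and put
\begin{gather*}
D_W=(C''\sqrt{m_W})^{m_W},\qquad D_V=(C\sqrt{d_V})^{d_V},\qquad M=D_W(2/\bar\eps)^{m_W+1},\\
\delta=\frac{C_\delta\,\bar\eps^{\,(1+d_V)(1+m_W)}}{2^{d_V+m_W+2}D_VD_W}.
\end{gather*}
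Choose the points $c_j$ so that the balls of radius $\delta$ around them cover $\Omega_U$. Take $J_1=N^{d_V}$, $J_2=H^{m_U}$ and $J_3=P^{m_W}$, where, up to rounding to integers,
\[
N=2C\sqrt{d_V}\,M,\qquad H=C'\sqrt{m_U}\,D_V(2M)^{d_V+1},\qquad P=2C''\sqrt{m_W}/\bar\eps .
\]
The classes $\cF_1,\cF_2,\cF_3$ have input dimensions $d_V,m_U,m_W$, widths $p_i=\cO(1)$, output bounds $R_i=1$, and
\begin{align*}
L_1,K_1&=\cO\big(d_V^2\log(2d_VM)\big),\qquad\kappa_1=\cO\big(d_V^{d_V/2+1}(2M)^{d_V+1}\big),\\
L_2,K_2&=\cO\big(m_U^2\log(2^{d_V+2}m_UD_VM^{d_V+1})\big),\\
\kappa_2&=\cO\Big(m_U^{m_U/2+1}\big[2^{d_V+2}D_V\,(2^{d_V+1}D_V\,\bar\eps^{\,-m_W-1})^{d_V+1}\big]^{m_U+1}\Big),\\
L_3,K_3&=\cO\big(m_W^2\log(2m_W/\bar\eps)\big),\qquad\kappa_3=\cO\big(m_W^{m_W/2+1}(2/\bar\eps)^{m_W+1}\big).
\end{align*}
For a fixed $I\ge\beta_V$, we denote the resulting clipped class by $\Cl(\eps)$.

\begin{theorem}[Approximation {\cite[Theorem 3.16]{WSZS}}]\label{thm:approx}
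Under the assumptions of Section~\ref{sec:setting}, the constants above can be chosen so that, for every $\eps>0$, some sum $g$ of the form \eqref{eq:sum} with this architecture satisfies $\sup_Z|g-G|\le\bar\eps$. Its coefficients $\theta_{pk\ell}$ are values of $G$. The constants have the following dependence:
\begin{itemize}
\item $C$ and the implied constants for $\cF_1$ depend on $\gamma_V,L_V$;
\item $C'$ and those for $\cF_2$ depend on $\beta_U,L_{\mathcal G},d_U,\gamma_U,r_{\mathcal G}$, and $C_\delta$ on $L_U,L_{\mathcal G},d_U,\gamma_U,r_{\mathcal G}$;
\item $C''$ and those for $\cF_3$ depend on $\beta_W,L_G,d_W,\gamma_W,r_G$, and $C_\zeta$ on $L_W,L_G,d_W,\gamma_W,r_G$.
\end{itemize}
\end{theorem}

\subsection{Covering Numbers and Finite Maxima}

For a class $\cF$ of functions on $Z$, let $\cN(\eta,\cF)$ be the least size of a subset of $\cF$ that comes within uniform distance $\eta$ of every element of $\cF$. The following lemma is our only probabilistic tool.

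\begin{lemma}[Finite maxima]\label{lem:max}
Let $\lambda>0$, and let $X_1,\dots,X_m$ be integrable random variables with $\E e^{\lambda X_k}\le1$ for all $k$. Then $\E\max_kX_k\le\lambda^{-1}\log m$.
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Covering Numbers of Product Neural Network Classes}

The learning rate is insensitive to polynomial factors in the size of the network. A bound in terms of a single size parameter is therefore enough.

\begin{proposition}[Entropy of the clipped class]\label{prop:cover}
Let $\cF$ be a clipped MNO class with $R_1=R_2=R_3=1$. Let $Q\ge2$ be an integer that is at least as large as $I,\beta_W,\beta_U,\gamma_V,m_W,m_U,d_V$ and all $J_i,L_i,p_i,\kappa_i$. Then
\[
\log\cN(\eta,\cF)\le63\,Q^6\big(1+\log\eta^{-1}\big),\qquad0<\eta\le1.
\]
\end{proposition}

\subsection{Generalization Bounds}

\begin{definition}[Training data]\label{def:data}
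Let $\mu_\alpha,\mu_u,\mu_x$ be Borel probability measures on $W,U,\Omega_V$, and let $\mu$ be their product. For $\ell\le n_\alpha$, $i\le n_u$ and $j\le n_x$, draw mutually independent variables $\alpha_\ell\sim\mu_\alpha$, $u_{\ell i}\sim\mu_u$, $x_{\ell ij}\sim\mu_x$ and $\zeta_{\ell ij}$. The noise is centered and satisfies $\E e^{t\zeta_{\ell ij}}\le e^{t^2\sigma^2/2}$ for all $t\in\R$. The design points and responses are
\[
z_{\ell ij}=(\alpha_\ell,u_{\ell i},x_{\ell ij}),\qquad w_{\ell ij}=G(z_{\ell ij})+\zeta_{\ell ij}.
\]
\end{definition}

We write $\nu=(\ell,i,j)$ for an index and $n=n_\alpha n_un_x$ for the number of indices. For bounded measurable $h:Z\to\R$, set
\[
\|h\|_\mu^2=\int h^2\,d\mu,\qquad\|h\|_n^2=\frac1n\sum_\nu h(z_\nu)^2,\qquad\langle\zeta,h\rangle_n=\frac1n\sum_\nu\zeta_\nu h(z_\nu).
\]

\begin{definition}[Trained operator and generalization error]
A trained operator in $\cF$ is a measurably chosen minimizer $\widehat G$ of $\frac1n\sum_\nu(f(z_\nu)-w_\nu)^2$ over $f\in\cF$. Its expected generalization error is $\E\|\widehat G-G\|_\mu^2$.
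\end{definition}

In \cite{WS} the test error is averaged over $n_x$ fresh evaluation points. By linearity of expectation, the two definitions agree.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $G$ and all elements of a nonempty class $\cF$ be measurable functions $Z\to[-\beta,\beta]$, where $\beta>0$, and suppose that $\cF$ has finite covering numbers. For all $\eta,\eta'>0$, a trained operator in $\cF$ satisfies
\[
\E\|\widehat G-G\|_\mu^2\le2\inf_{f\in\cF}\|f-G\|_\mu^2+8\sigma\eta+\frac{12\sigma^2}{n}\log\cN(\eta,\cF)+8\beta\eta'+\frac{32\beta^2}{3n_\alpha}\log\cN(\eta',\cF).
\]
\end{theorem}

\begin{theorem}[Scaling laws for the expected generalization error]\label{thm:main}
Let $G$ satisfy the assumptions of Section~\ref{sec:setting}, and take the constants of Theorem~\ref{thm:approx}. Let $\eps,\eta>0$, and write $\cN(\cdot)=\cN(\cdot,\Cl(\eps))$. For all sampling measures and all $n_\alpha,n_u,n_x\ge1$, a trained operator in $\Cl(\eps)$ satisfies
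\begin{equation}\label{eq:main}
\E\|\widehat G-G\|_\mu^2\le\frac{\eps^2}{2}+(8\sigma+2)\eta+\frac{12\sigma^2}{n}\log\cN(\eta)+\frac{32\beta_V^2}{3n_\alpha}\log\cN\Big(\frac{\eta}{4\beta_V}\Big).
\end{equation}
In particular, the bound of \cite[Theorem 3.5]{WS} holds:
\begin{equation}\label{eq:WS}
\begin{aligned}
\E\|\widehat G-G\|_\mu^2\le{}&4\eps^2+(8\sigma+6)\eta+\frac{8\sigma\eta}{\sqrt n}\sqrt{\log\cN(\eta)+\log2}\\
&+\frac{16\sigma^2}{n}\big(\log\cN(\eta)+\log2\big)+\frac{112\beta_V^2}{3n_\alpha}\log\cN\Big(\frac{\eta}{4\beta_V}\Big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}[The constants in \eqref{eq:WS}]
The estimate of the noise cross term in \cite{WS} uses $\E e^{tX^2}\le2$ at $t=4/\sigma^2$, for $X$ sub-Gaussian with variance proxy $\sigma^2$. For a centered Gaussian of variance $\sigma^2$, this expectation is infinite once $t\ge1/(2\sigma^2)$. A smaller $t$ repairs that step but enlarges the constants. Theorem~\ref{thm:main} shows that the constants stated in \cite{WS} are nevertheless valid.
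\end{remark}

To extract a rate, the number of discretization points must be controlled. As in \cite{WS}, we take
\begin{equation}\label{eq:sensors}
m_W\le A\eps^{-d_W},\qquad m_U\le A'\delta^{-d_U}
\end{equation}
for small $\eps$, with fixed $A$ and $A'$. Uniform grids achieve this. Put
\[
\delta_2=A\,d_U(1+d_V)(1+d_W/2).
\]
The value of $\delta_2$ in \cite{WS} corresponds to $A=1$. We keep $A$ visible because it appears in an exponent. It does not affect the order of the final rate.

\begin{corollary}[Metric entropy in terms of $\eps$]\label{cor:entropy}
Assume \eqref{eq:sensors} and fix any $\delta_1>0$. For all sufficiently small $\eps$ and all $0<\eta\le1$,
\[
\log\cN(\eta,\Cl(\eps))\le\eps^{-\delta_1\eps^{-\delta_2\eps^{-d_W}}}\big(1+\log\eta^{-1}\big).
\]
\end{corollary}

\begin{corollary}[Rate in the number of sampled operators]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:sensors} and fix $\delta_1>0$. For small $\eps$ and $n_\alpha\ge\max\{2,4\beta_V\}$,
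\begin{equation}\label{eq:tradeoff}
\E\|\widehat G-G\|_\mu^2=\cO\Big(\eps^2+\frac{\log n_\alpha}{n_\alpha}\,\eps^{-\delta_1\eps^{-\delta_2\eps^{-d_W}}}\Big).
\end{equation}
With $\eps=\big(\frac{d_W}{2\delta_2}\frac{\log\log n_\alpha}{\log\log\log n_\alpha}\big)^{-1/d_W}$, it follows that, as $n_\alpha\to\infty$,
\[
\E\|\widehat G-G\|_\mu^2=\cO\bigg(\Big(\frac{\log\log n_\alpha}{\log\log\log n_\alpha}\Big)^{-2/d_W}\bigg).
\]
The implied constants do not depend on $n_\alpha,n_u,n_x$.
\end{corollary}

\subsection{Proof Sketch}

We split the test error of $h=f-G$ into three terms. The first is minimized by least squares. The other two contain the training error $\|h\|_n^2$ with a negative sign. Replacing $h$ by an ordinary net point may increase the training error, and this creates cross terms. We instead replace $h$ by a nearby function $s$ with $|s|\le|h|$ everywhere, so that $-\|h\|_n^2\le-\|s\|_n^2$.

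For a fixed $s$, the exponential moment of the second term factors over the $n$ noise variables. That of the third factors over the $n_\alpha$ operators. The observations of one operator enter the third term only through the mean and the range of their average, so their dependence never has to be analyzed.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Background Result}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
By Jensen's inequality, $\exp(\lambda\E\max_kX_k)\le\E\max_ke^{\lambda X_k}\le\sum_k\E e^{\lambda X_k}\le m$.
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Covering numbers for product network classes}

We use the usual perturbation of parameters, as in \cite{SH,WS}, but we do not need to count sparsity patterns.

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Pad all hidden layers with zeros to width $Q$. There are at most $3Q$ subnetworks, each with at most $2Q^3$ parameters, and at most $Q^3$ coefficients. An element of $\cF$ is thus described by at most $7Q^4$ numbers in $[-Q,Q]$.

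Take two admissible parameter vectors that differ by at most $r$ in each coordinate. Let $v_j,v_j'$ be the outputs of layer $j$ of two corresponding subnetworks at a common input $v_0=v_0'$, which satisfies $\|v_0\|_\infty\le Q$. Then
\begin{align*}
\|v_j\|_\infty&\le Q^2\|v_{j-1}\|_\infty+Q,\\
\|v_j-v_j'\|_\infty&\le Q^2\|v_{j-1}-v_{j-1}'\|_\infty+r\big(Q\|v_{j-1}\|_\infty+1\big).
\end{align*}
Induction gives $\|v_j\|_\infty\le Q^{3j+1}$ and $\|v_j-v_j'\|_\infty\le rQ^{3j+1}$. The subnetworks are bounded by $1$ and clipping is $1$-Lipschitz, so the two elements of $\cF$ differ uniformly by at most
\[
Q^3\big(r+3Q\cdot rQ^{3Q+1}\big)\le rQ^{3Q+7}\le rQ^{7Q}.
\]
Set $r=\eta Q^{-7Q}$ and cut $[-Q,Q]$ into $\lceil2Q/r\rceil\le Q^{7Q+3}/\eta$ intervals of length at most $r$. Choose one admissible parameter vector from each product cell that contains one. This gives an $\eta$-cover inside $\cF$, and hence
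\[
\log\cN(\eta,\cF)\le7Q^4\big((7Q+3)\log Q+\log\eta^{-1}\big)\le63Q^6\big(1+\log\eta^{-1}\big).\qedhere
\]
\end{proof}

\subsubsection{Generalization bounds}\label{sec:mainproof}

\begin{lemma}[Shrunken cover]\label{lem:shrink}
In the setting of Theorem~\ref{thm:oracle}, for each $\eta>0$ there is a deterministic set $\cC_\eta$ of at most $\cN(\eta,\cF)$ measurable functions, all bounded by $2\beta$, with the following property. For every $h=f-G$ with $f\in\cF$, some $s\in\cC_\eta$ satisfies
\[
|s|\le|h|\qquad\text{and}\qquad|h-s|\le2\eta\qquad\text{on }Z.
\]
\end{lemma}

\begin{proof}
Let $\{f_k\}$ be a smallest $\eta$-cover of $\cF$, and put $h_k=f_k-G$. Let $\cC_\eta$ consist of the functions $s_k=h_k-\Clip_\eta(h_k)$. Thus $s_k(z)$ is the point of $[h_k(z)-\eta,\,h_k(z)+\eta]$ closest to $0$, and $|s_k|\le|h_k|\le2\beta$. If $\sup_Z|f-f_k|\le\eta$, then $h(z)$ lies in this interval for every $z$. Both inequalities follow with $s=s_k$.
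\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For every bounded measurable $h$,
\begin{equation}\label{eq:split}
\|h\|_\mu^2=\underbrace{2\|h\|_n^2-4\langle\zeta,h\rangle_n}_{T_1(h)}
\;+\;\underbrace{4\langle\zeta,h\rangle_n-\tfrac23\|h\|_n^2}_{T_2(h)}
\;+\;\underbrace{\|h\|_\mu^2-\tfrac43\|h\|_n^2}_{T_3(h)}.
\end{equation}
We bound the expectation of each term at $\hat h=\widehat G-G$.

\medskip\noindent\textbf{Step 1: Approximation.}
The training loss of $f$ equals $\frac12T_1(f-G)+\frac1n\sum_\nu\zeta_\nu^2$. Hence $T_1(\hat h)\le T_1(f-G)$ for every fixed $f\in\cF$. Each $z_\nu$ has law $\mu$, and the noise is centered and independent of the design. Taking expectations gives
\begin{equation}\label{eq:T1}
\E T_1(\hat h)\le2\inf_{f\in\cF}\|f-G\|_\mu^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: Noise.}
By Lemma~\ref{lem:shrink},
\[
T_2(\hat h)\le\frac{8\eta}{n}\sum_\nu|\zeta_\nu|+\max_{s\in\cC_\eta}T_2(s).
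\]
Expanding the sub-Gaussian condition at $t=0$ gives $\E\zeta_\nu^2\le\sigma^2$, so $\E|\zeta_\nu|\le\sigma$. Suppose that $\sigma>0$. Fix $s\in\cC_\eta$ and put $t_\nu=s(z_\nu)/(3\sigma^2)$. Then
\[
\E\exp\Big(\frac{n}{12\sigma^2}T_2(s)\Big)=\E\prod_\nu e^{t_\nu\zeta_\nu-t_\nu^2\sigma^2/2}\le1,
\]
because, given the design, the factors are independent and have mean at most $1$. Lemma~\ref{lem:max} yields
\begin{equation}\label{eq:T2}
\E T_2(\hat h)\le8\sigma\eta+\frac{12\sigma^2}{n}\log\cN(\eta,\cF).
\end{equation}
If $\sigma=0$, then $T_2(\hat h)\le0$ almost surely, and \eqref{eq:T2} holds as well.

\medskip\noindent\textbf{Step 3: Sampling.}
Apply Lemma~\ref{lem:shrink} at scale $\eta'$. The function $s$ assigned to $\hat h$ satisfies $0\le\hat h^2-s^2\le2\eta'\cdot4\beta$, so
\[
T_3(\hat h)\le8\beta\eta'+\max_{s\in\cC_{\eta'}}T_3(s).
\]
Fix $s\in\cC_{\eta'}$. The variables
\[
Y_\ell=\frac{1}{8\beta^2n_un_x}\sum_{i,j}s(z_{\ell ij})^2,\qquad1\le\ell\le n_\alpha,
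\]
are independent, lie in $[0,\frac12]$, and have mean $\|s\|_\mu^2/(8\beta^2)$. On $[0,\frac12]$ we have $e^{-y}\le1-y+\frac12y^2\le1-\frac34y$. Thus $\E e^{-Y_\ell}\le1-\frac34\E Y_\ell\le e^{-\frac34\E Y_\ell}$, and
\[
\E\exp\Big(\frac{3n_\alpha}{32\beta^2}T_3(s)\Big)=\prod_\ell\E e^{\frac34\E Y_\ell-Y_\ell}\le1 .
\]
Lemma~\ref{lem:max} yields
\begin{equation}\label{eq:T3}
\E T_3(\hat h)\le8\beta\eta'+\frac{32\beta^2}{3n_\alpha}\log\cN(\eta',\cF).
\end{equation}
By \eqref{eq:split}, the theorem is the sum of \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:T3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g$ be given by Theorem~\ref{thm:approx}. Its coefficients are bounded by $\beta_V\le I$, so $f=\Clip_{\beta_V}(g)$ belongs to $\Cl(\eps)$. Clipping is $1$-Lipschitz and fixes $G$, so $\|f-G\|_\mu\le\eps/2$. The covering numbers of $\Cl(\eps)$ are finite, for instance by Proposition~\ref{prop:cover}. Theorem~\ref{thm:oracle} with $\beta=\beta_V$ and $\eta'=\eta/(4\beta_V)$ now gives \eqref{eq:main}. Each term of \eqref{eq:main} is at most its counterpart in \eqref{eq:WS}, and the remaining term of \eqref{eq:WS} is nonnegative.
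\end{proof}

\subsubsection{Entropy and learning rate}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Put $t=\eps^{-d_W}\log\eps^{-1}$ and let $\eps\to0$. By the definition of $\delta$ and \eqref{eq:sensors},
\[
\log\delta^{-1}=(1+d_V)m_W\log\eps^{-1}+\tfrac12m_W\log m_W+o(t)\le A\big(1+d_V+\tfrac{d_W}{2}\big)t+o(t).
\]
Hence $m_U\le e^{(\delta_0+o(1))t}$, where $\delta_0=Ad_U(1+d_V+d_W/2)<\delta_2$. In particular, $\log m_U$ is $\cO(t)$, and so is $\log M$.

The formulas of Section~\ref{sec:scaling} now bound $\log J_2$ and $\log\kappa_2$ by $\cO(t\,m_U)$. They bound the logarithms of all other quantities listed in Proposition~\ref{prop:cover} by $\cO(t)$. We may therefore take $\log Q=\cO(t\,m_U)=o(e^{\delta_2t})$. For small $\eps$,
\[
63Q^6\le\exp\big(\delta_1e^{\delta_2t}\log\eps^{-1}\big)=\eps^{-\delta_1\eps^{-\delta_2\eps^{-d_W}}},
\]
and Proposition~\ref{prop:cover} gives the claim.
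\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\eta=4\beta_V/n_\alpha$ in \eqref{eq:main}. Corollary~\ref{cor:entropy} and $n\ge n_\alpha$ give \eqref{eq:tradeoff}. For the stated $\eps$ and large $n_\alpha$, we have $\log\eps^{-1}\le d_W^{-1}\log\log\log n_\alpha$, so that $\delta_2\eps^{-d_W}\log\eps^{-1}\le\frac12\log\log n_\alpha$. Consequently,
\[
\eps^{-\delta_1\eps^{-\delta_2\eps^{-d_W}}}\le\exp\Big(\frac{\delta_1}{d_W}\sqrt{\log n_\alpha}\,\log\log\log n_\alpha\Big)=n_\alpha^{o(1)}.
\]
The second term of \eqref{eq:tradeoff} is thus at most $n_\alpha^{-1+o(1)}$, which is $o(\eps^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The generalization theorem of \cite{WS} follows from the identity \eqref{eq:split}, a cover shrunk toward the target, and two exponential moment bounds. The architecture enters only through its approximation error, its uniform bound and its covering numbers. Theorem~\ref{thm:oracle} therefore applies equally to clipped classes built from the sharper approximation results of \cite{WS2}.

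Two extensions can be read off from the proof. First, we used only three properties of the design: it is independent of the noise, each point has law $\mu$, and the blocks belonging to different operators are independent. The dependence within a block may be arbitrary. For example, all inputs of one operator may share their evaluation points. Second, if training reaches the minimal empirical loss only up to an error $\Delta$, then Step~1 alone changes, and the bound increases by $2\E\Delta$.

\end{document}
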